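# One Colouring That Is Good Modulo Every Integer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *two-level partition problem* of Fairbrother, Letchford and Briggs, the nodes of a graph receive integer identifiers, and an edge is penalised when its two identifiers are congruent modulo one of two prescribed numbers. We ask what can be achieved when the moduli are not prescribed. We prove that every graph with sufficiently many edges has a single assignment in which, for *every* $k$, at most a fraction $1/k$ of the edges join identifiers that are congruent modulo $k$. More strongly, the Edwards-type bounds for maximum $k$-cut can be attained for all $k$ at once, up to $o(\sqrt m)$ edges, where $m$ is the number of edges. Thus complete graphs are asymptotically the worst instances for all moduli simultaneously. For weighted graphs of any size, a polynomial-time algorithm achieves the fraction $18/k$.

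**Keywords:** graph partitioning, maximum $k$-cut, graph labelling, probabilistic method.

## 1 Introduction

Each cell of a mobile network carries an integer identifier, or ID. Neighbouring cells need different IDs, and they interfere when their IDs agree modulo certain numbers. Fairbrother, Letchford & Briggs [FLB17] modelled this with two moduli, $k$ and $kk'$, and called the result the *2-level partition problem* (2L-PP). Recent work on 5G networks uses the moduli $3,4,6$ and $30$ [Q+26].

In these models the moduli are part of the input. On a complete graph, however, one does not need to know them: consecutive IDs are optimal for every modulus. On any graph, for a single known $k$, one can arrange that at most a fraction $1/k$ of the edges interfere. This suggests the following question.

> Can one choose the IDs once, so that for every $k$ at most a fraction $1/k$ of the edges interfere modulo $k$?

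To our knowledge, this has not been asked before. We show that the answer is yes for all sufficiently large graphs, and we determine the best second-order term. The difficulty is that there are many moduli, and the margin available for a small modulus is only of the order of the standard deviation in a random assignment.

The paper is organised as follows. Section 2 reviews earlier work and the tools that we use. Section 3 states the results, and Section 4 gives the main construction. Section 5 lists some open problems. Three proofs are deferred to the Appendix.

## 2 Literature Review

We recall bounds for one modulus in Subsection 2.1 and work on several objectives in Subsection 2.2. Subsection 2.3 states three standard inequalities. Throughout, $G=(V,E)$ is a simple graph with $n$ nodes and $m$ edges, and $[q]=\{1,\dots,q\}$.

### 2.1 Bounds for one modulus

Define
$$s_k(N)=\frac1k\sum_{i=0}^{N-1}(i \bmod k)=\frac{k-1}{2k}N-\frac{r(k-r)}{2k},\qquad r=N\bmod k .$$
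Note that $0\le s_k(N+1)-s_k(N)\le1$. The generalised clique inequality of Chopra & Rao [CR93] says that every partition of $K_N$ into at most $k$ clusters leaves at least
$$\frac1k\binom N2-s_k(N)\tag{1}$$
edges inside clusters.

Conversely, suppose that $G$ is properly coloured with $q$ colours. Number the colours by a uniformly random permutation of $[q]$, and reduce modulo $k$. The expected number of edges inside clusters is
$$\frac mk-\frac{m}{\binom q2}\,s_k(q).\tag{2}$$
This averaging argument goes back to [Loc82, AGL83]. Since $\chi(G)\le\sqrt{2m}+1$, it shows that complete graphs are essentially the worst case for each $k$ separately. The bound for $k=2$ is due to Edwards [Edw73]. For refinements, including general $k$, see Bollobás & Scott [BS02]. In all of these results the partition is chosen after $k$.

### 2.2 Several objectives at once

The paper [FLB17] gives valid inequalities and an exact algorithm for the 2L-PP. Qiu *et al.* [Q+25, Q+26] use the Chinese Remainder Theorem to obtain decomposition heuristics for a given finite list of moduli.

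Kühn & Osthus [KO07] consider $\ell$ graphs on one node set, with a single $k$. They find a $k$-partition that leaves at most $m_i/k+\sqrt{2\ell m_i}$ edges of the $i$th graph inside clusters, where $m_i$ is the size of that graph. In that setting the bound $m_i/k$ is not always attainable.

A *graceful labelling* [Ros67] has edge differences $1,\dots,m$, so exactly $\lfloor m/k\rfloor$ of them are divisible by $k$. Our question therefore has a positive answer for graceful graphs. However, even $K_5$ is not graceful [Gol72].

### 2.3 Probabilistic tools

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

**(T1)** [Fre75] Suppose that an adapted sequence takes values in $[0,B]$, and that its conditional means always sum to at most $M$. Then its sum exceeds $M+t$ with probability at most $\exp\big(-t^2/(2B(M+t))\big)$.

**(T2)** (Bernstein's inequality, with [Hoe63, Theorem 4].) Let $z\in\mathbb R^q$ be within distance $D$ of a constant vector, and let $J$ be a uniformly random subset of $[q]$ of a given size. Then $\sum_{i\in J}z_i$ exceeds its mean by more than $t$ with probability at most $\exp\big(-t^2/(2D^2+2Dt)\big)$.

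**(T3)** [Bur88] Martingale differences $\xi_i$ in a Euclidean space satisfy $\mathbb E\|\sum\xi_i\|^4\le C\,\mathbb E\big(\sum\|\xi_i\|^2\big)^2$, where $C$ is an absolute constant.

## 3 Formulation and Main Results

We treat unweighted graphs in Subsection 3.1 and weighted graphs in Subsection 3.2.

### 3.1 Unweighted graphs

An *assignment* is a map $f$ from $V$ to the positive integers under which adjacent nodes get different IDs. An edge $\{u,v\}$ is a *$k$-conflict* if $f(u)\equiv f(v)\pmod k$. Let $y_k(f)$ be the number of $k$-conflicts.

**Theorem 3.1.** *For every $\varepsilon>0$ there is an $m_0$ with the following property. If $G$ has $m\ge m_0$ edges and $N=\lceil\sqrt{2m}\,\rceil$, then $G$ has an assignment $f$, with IDs at most $(1+\varepsilon)N$, such that*
$$y_k(f)\le\frac mk-s_k(N)+\varepsilon N\qquad\text{for all }k\ge2 .$$

**Proof.** See Section 4. ∎

The theorem is sharp apart from the terms $\varepsilon N$. Indeed, $K_N$ needs $N$ different IDs, and by (1) each of its assignments has $y_k\ge m/k-s_k(N)$ for every $k$.

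**Corollary 3.1.** *Every graph with sufficiently many edges has an assignment with $y_k(f)\le m/k$ for all $k$.*

**Proof.** Take $\varepsilon=1/8$. If $2\le k\le N$, then $s_k(N)\ge\lfloor N/k\rfloor(k-1)/2\ge N/8$. If $N<k\le2N$, then $s_k(N)=\binom N2/k\ge N/8$. If $k>2N$, there are no $k$-conflicts. ∎

In particular, one assignment has 2L-PP cost at most $wm/k+w'm/(kk')$ for every choice of $k,k'$ and of the penalties $w,w'\ge0$.

**Example:** For one modulus, the bound $m/k$ is obtained greedily, by letting each new node conflict with at most a fraction $1/k$ of its earlier neighbours. For the moduli $2,3,6$, such a step can be impossible. Let the earlier neighbours have residues $0,1,1,5,5$ modulo $6$. An odd ID gives four 2-conflicts, residue $2$ or $4$ gives two 3-conflicts, and residue $0$ gives one 6-conflict. These numbers exceed $5/2$, $5/3$ and $5/6$, respectively. ∎

### 3.2 Weighted graphs

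Now give the edges non-negative rational weights with total $w(E)$, and let $w_k(f)$ be the weight of the $k$-conflicts. If a constant factor is allowed, no assumption on size is needed.

**Theorem 3.2.** *One can find, in deterministic polynomial time, an injective assignment $f:V\to[2n]$ with $w_k(f)\le18\,w(E)/k$ for all $k$.*

**Proof.** See the Appendix. ∎

## 4 The Construction

We first contract the graph to a well-behaved weighted graph on about $N$ colours (Subsection 4.1). We then show that a random numbering of the colours works for all moduli with probability bounded away from zero (Subsection 4.2). These steps need a mild bound on the degrees, which is removed in Subsection 4.3. Implied constants may depend on $\varepsilon$, but not on $G$ or $k$.

### 4.1 Contracting the graph

Call $G$ *$(q,\varepsilon)$-tame* if it has at most $q^2$ edges, maximum degree at most $q^{1.91}$, and chromatic number at most $(1-\varepsilon)q$.

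Call a real symmetric $q\times q$ matrix $R$ *$C$-flat* if its diagonal entries and row sums are zero, $\|R\|\le Cq$, and every row has norm at most $q^{0.99}$. Call a vector in $\mathbb R^q$ *nearly constant* if it is within distance $q^{0.99}$ of a constant vector.

**Lemma 4.1.** *For every $\varepsilon>0$ there is a $C$ such that the following holds for large $q$. Let $G$ be $(q,\varepsilon)$-tame, and let $S\subseteq V$ with $|S|\le q^{1.91}$. Then $G$ has a proper colouring with colours from $[q]$ such that:*

- *for $i\ne j$, the number of edges between colours $i$ and $j$ is $a_i+a_j+R_{ij}$, where $a$ is nearly constant and $R$ is $C$-flat;*
- *the vector that counts the nodes of $S$ in each colour is nearly constant.*

**Proof.** See the Appendix. ∎

### 4.2 Numbering the colours

Let $R$ be $C$-flat, and let $\pi$ be a uniformly random permutation of $[q]$. For a graph $H$ on $[q]$, let $X_H$ be the sum of $R_{ab}$ over the pairs $a<b$ for which $\{\pi(a),\pi(b)\}$ is an edge of $H$. Let $H_k$ be the graph that joins numbers congruent modulo $k$, and write $X_k=X_{H_k}$. The degrees of $H_k$ are at most $(q-1)/k$.

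**Lemma 4.2.** *Let $q\ge8$ and $\kappa\ge1$. If $H$ has maximum degree at most $(q-1)/\kappa$, then*
$$\mathbb E X_H^4\le C_1q^4\big(\kappa^{-2}+q^{-0.02}\kappa^{-1}\big),$$
*where $C_1$ depends only on $C$.*

**Proof.** See the Appendix. ∎

This lemma allows a union bound over the large moduli, but not over the small ones. For those, we expand in Ramanujan sums and show that the components are asymptotically independent. The comparison uses Lindeberg's replacement method, as in the invariance principles of [Rot79, MOO10].

**Theorem 4.1.** *For all $\varepsilon,C>0$ there are $p_0>0$ and an integer $L$ such that, for all large multiples $q$ of $L$ and all $C$-flat $R$,*
$$\Pr[X_k\le\varepsilon q\text{ for all }k\ge2]\ge p_0/2 .$$

**Proof.** Let $\varphi$ be Euler's function, and put
$$\theta_d=\sum_{j\mid d}\sqrt j,\qquad\Lambda=\frac{512\,C_1}{\varepsilon^{4}}\sum_{d\ge2}\Big(\frac{\theta_d}{\varphi(d)}\Big)^4,\qquad p_0=e^{-2\Lambda}.$$
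The series converges, because its terms are $d^{-2+o(1)}$. Choose an integer $K\ge2$ with $C_1/(\varepsilon^4K)\le p_0/4$, and let $L=K!$. It is important that $p_0$ is fixed before $K$.

*Large moduli.* We have $X_k=0$ for $k\ge q$. By Lemma 4.2 and Markov's inequality,
$$\Pr[X_k>\varepsilon q\text{ for some }k>K]\le C_1\varepsilon^{-4}\big(K^{-1}+q^{-0.02}\log q\big)\le p_0/4+o(1).$$
It therefore suffices to show that, with probability at least $p_0-o(1)$, we have $X_k\le\varepsilon q$ for all $k\mid L$.

*Decomposition.* Cut $[q]$ into intervals of length $L$, called *blocks*. Generate $\pi$ by taking a uniform permutation $\sigma$, and then rotating each block $g$ cyclically by an independent uniform $x_g\in\mathbb Z_L$. Say that an index $a$ belongs to $g$ if $\sigma(a)\in g$. In that case $\pi(a)\equiv\sigma(a)+x_g\pmod L$.

For $j\mid L$, write $X_j=X_j^{\rm in}+X_j^{\rm out}$, according to whether a pair lies in one block or in two. Lemma 4.2, with $\kappa=(q-1)/L$ and $\kappa=j$ respectively, gives for large $q$
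$$\mathbb E(X_j^{\rm in})^4=o(q^4),\qquad\mathbb E(X_j^{\rm out})^4\le2C_1q^4/j^2.\tag{3}$$
With $\mu$ the Möbius function, the Ramanujan sum is
$$c_d(t)=\sum_{h\in\mathbb Z_d^*}e^{2\pi\mathrm iht/d}=\sum_{j\mid d,\ j\mid t}\mu(d/j)\,j .$$
For $d\mid L$, define
$$Y_d=\sum_{j\mid d}\mu(d/j)\,jX_j^{\rm out}=\sum R_{ab}\,c_d\big(\pi(a)-\pi(b)\big),$$
where the last sum is over pairs $a<b$ in different blocks. Möbius inversion gives $kX_k^{\rm out}=\sum_{d\mid k}Y_d$. Also $Y_1=-X_1^{\rm in}$, since the entries of $R$ sum to zero.

From now on, $d$ ranges over the divisors of $L$ other than $1$. Put $Z_d=4Y_d/(\varepsilon q\varphi(d))$. By (3) and Minkowski's inequality, $\sum_d\mathbb EZ_d^4\le\Lambda$. If every $Z_d\le2$, then the identity $\sum_{j\mid k}\varphi(j)=k$ gives
$$X_k\le\varepsilon q/2+|X_k^{\rm in}|+|X_1^{\rm in}|\qquad(k\mid L).$$
By (3), it remains to prove that
$$\Pr[Z_d\le2\text{ for all }d]\ge p_0-o(1).\tag{4}$$

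*An independent model.* Define $Z'_d$ in the same way as $Z_d$, with the same $\sigma$, but with a fresh set of rotations for each $d$. Given $\sigma$, the $Z'_d$ are independent. They have conditional mean zero, since $c_d$ has mean zero on $\mathbb Z_L$.

If a variable $Z$ has mean zero and fourth moment $s$, the inequalities of Markov and Cantelli give
$$\Pr[Z\le1]\ge\max\Big\{1-s,\ \frac1{1+\sqrt s}\Big\}\ge e^{-2s}.$$
(Use the first term for $s\le1/2$, and the second otherwise.) Hence, by Jensen's inequality,
$$\Pr[Z'_d\le1\text{ for all }d]\ge\mathbb E\exp\Big(-2\sum_d\mathbb E[Z_d^4\mid\sigma]\Big)\ge p_0.\tag{5}$$

*Comparison.* Fix a function $\psi$ with values in $[0,1]$ and bounded third derivatives, equal to $1$ when all coordinates are at most $1$, and to $0$ when some coordinate is at least $2$. By (5), the bound (4) will follow from $\mathbb E\psi(Z)-\mathbb E\psi(Z')=o(1)$.

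Fix $\sigma$. We pass from $Z$ to $Z'$ one block at a time, replacing the common rotation of that block by independent ones. Consider the step for block $g$, and condition on all rotations of the other blocks. Coordinate $d$ then has the form $U_d+\Delta_d(x)$. Here $U_d$ is fixed, $\Delta_d$ collects the pairs that meet $g$, and $x$ is the rotation of $g$ used in coordinate $d$.

The function $\Delta_d$ is a linear combination of characters of $\mathbb Z_L$ of order exactly $d$. So the functions $\Delta_d$ have mean zero and are pairwise orthogonal. The vector $(\Delta_d)$ therefore has the same first and second moments whether the rotations are common or independent. By Taylor's theorem, the step changes $\mathbb E\psi$ by $O\big(\sum_d\mathbb E|\Delta_d|^3\big)$.

To bound this, condition on $x$ instead. Then $\Delta_d$ is a sum of independent mean-zero terms, one for each block $g'\ne g$. The term for $g'$ is at most $O(q^{-1})\big(\sum_{a\in g,\,b\in g'}R_{ab}^2\big)^{1/2}$ in absolute value. Let $\rho_g^2$ be the sum of the squared norms of the $L$ rows belonging to $g$. Then $\mathbb E\Delta_d^4=O(\rho_g^4/q^4)$, and so $\mathbb E|\Delta_d|^3=O(\rho_g^3/q^3)$. The total change over all blocks is
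$$O\big(q^{-3}\|R\|^2\max_g\rho_g\big)=O(q^{-0.01}),$$
uniformly in $\sigma$. This proves (4). ∎

It follows that, in a tame graph, the average (2) can nearly be attained for all $k$ together.

**Proposition 4.1.** *For every $\varepsilon>0$ there is an $L$ such that the following holds for all large multiples $q$ of $L$. Let $G$ be $(q,\varepsilon)$-tame, and let $S\subseteq V$ with $|S|\le q^{1.91}$. Then there is an assignment $f:V\to[q]$ such that, for all $k\ge2$,*
$$y_k(f)\le\frac mk-\frac m{\binom q2}s_k(q)+\varepsilon q,$$
*and at most $|S|/k+\varepsilon q$ nodes of $S$ have their IDs in any one residue class modulo $k$.*

**Proof.** Take the colouring of Lemma 4.1, and give the nodes of colour $i$ the ID $\pi(i)$. Then
$$y_k(f)=X_k+\sum_ia_i\deg_{H_k}(\pi(i)).$$
Since $\mathbb EX_k=0$, the last sum has mean (2). The degrees of $H_k$ differ by at most one. So this sum is a constant plus the sum of the $a_i$ over a uniformly random set of fixed size. The count for $S$ in a residue class is also a sum over such a set, and its mean is at most $|S|/k+|S|/q=|S|/k+o(q)$.

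Only $O(q^2)$ different sums arise. By (T2), with probability $1-o(1)$, none exceeds its mean by more than $\varepsilon q/2$. Now apply Theorem 4.1 with $\varepsilon/2$. ∎

### 4.3 Nodes of very high degree

We now prove Theorem 3.1. It is enough to do so for $\varepsilon<1/10$, with $5\varepsilon$ in place of $\varepsilon$. All IDs will be at most $(1+2\varepsilon)N$. For $k>2N$ we then have $y_k=0$ and $m/k-s_k(N)\ge-1$, so we may assume that $k\le2N$.

Put $B=\lceil2N^{0.1}\rceil$. Call a node *light* if its degree is at most $B$, and *heavy* otherwise. There are at most $N^{1.9}/2$ heavy nodes. Let $u$ be a node of maximum degree.

- If $\deg u\le N^{1.9}$, let $G'=G$ and $S=\emptyset$.
- Otherwise, let $G'$ be induced by the heavy nodes other than $u$, and let $S$ be the set of heavy neighbours of $u$.

**Stage 1: the graph $G'$.** Let $G'$ have $m'$ edges, and take $L$ from Proposition 4.1 for the value $\varepsilon/3$. Let $q$ be the least multiple of $L$ with $q\ge\sqrt{2m'}+\varepsilon N$. Since $\varepsilon N\le q\le2N$ and $\chi(G')\le\sqrt{2m'}+1$, the graph $G'$ is $(q,\varepsilon/3)$-tame for large $N$. Moreover, $s_k(q)\le q$ and
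$$m'\Big/\binom q2\ \ge\ 2m'/q^2\ \ge\ 1-2(\varepsilon N+L)/q .$$
So Proposition 4.1 gives an assignment of $G'$ whose number of $k$-conflicts is at most
$$m'/k-s_k(q)+3\varepsilon N.\tag{6}$$
If $G'=G$, then $N\le q\le(1+2\varepsilon)N$, and the proof is complete.

Assume from now on that $\deg u>N^{1.9}$. Add $B$ to all IDs of $G'$, and reserve the IDs in $[B]$ for $u$. Whichever of them $u$ receives, the number of $k$-conflicts between $u$ and $S$ is at most
$$|S|/k+\varepsilon N.\tag{7}$$

The node $u$ has at least $N^{1.9}/2$ light neighbours. Among them, at least $N^{1.9}/(2B(B+1))$ have a common degree $b$ and are pairwise non-adjacent. Let $I$ consist of $\lceil N^{1.6}\rceil$ of these. We will treat $I$ last, and use it to recover the losses at small moduli.

**Stage 2: the light nodes outside $I$.** Process these nodes one by one, using a counter $i$ that starts at $q+B$. The current node takes a uniformly random ID in $\{B+1,\dots,i\}$ that no neighbour has yet taken. Its edges to $u$, and to nodes that already have IDs, are *charged* to $i$. Once at least $i$ edges have been charged to $i$, increase $i$ by one.

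The behaviour of the counter is deterministic. Let $i^*$ be its final value. The number of charged edges is
$$m''=m-m'-|S|-b|I|=m-m'-o(N^2).$$
Each completed value $i$ has between $i$ and $i+B$ charged edges, so $2m''=(i^*)^2-q^2+O(Bi^*)$. Hence $(i^*)^2=2m+(q^2-2m')+o(N^2)$, which gives
$$N-o(N)\le i^*\le(1+2\varepsilon)N .$$

Fix $k$ and a possible ID in $[B]$ for $u$. Given the past, an edge charged to $i$ becomes a $k$-conflict with probability at most
$$\frac{\lfloor i/k\rfloor}{i-2B}=\frac1k-\frac{i\bmod k}{ki}+O\Big(\frac B{kN}\Big).$$
So the conditional means sum to at most
$$m''/k-s_k(i^*)+s_k(q+B)+O(N^{1.1}/k).$$
Apply (T1), with one variable for each node and $t=N^{1.06}/\sqrt k$. The failure probability is $\exp(-\Omega(N^{0.02}))$. We can therefore fix an outcome in which, for all $k\le2N$ and all possible IDs of $u$, the number of $k$-conflicts among the charged edges is at most
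$$m''/k-s_k(N)+s_k(q)+o(N)+O(N^{1.1}/k)+N^{1.06}/\sqrt k.\tag{8}$$

**Stage 3: the node $u$.** For a prime $p$, call $v\in I$ *$p$-balanced* if its $b$ neighbours are spread equally over the residue classes modulo $p$. This is impossible unless $p\mid b$.

If $p\mid b$, then for each $v\in I$, at most one residue of $f(u)$ modulo $p$ makes $v$ balanced. So some residue makes at most $|I|/2$ nodes balanced. By the Chinese Remainder Theorem, we can choose $f(u)\in[b]$ so that, for every prime $p$, at least half of the nodes of $I$ are not $p$-balanced.

**Stage 4: the nodes of $I$.** Put $P=N^{0.2}$ and $\eta=1/(2PB)$. Fix $v\in I$, and let $z_1,\dots,z_b$ be the IDs of its neighbours. For primes $p\le P$, define
$$g_p(x)=|\{j:z_j\equiv x\ (\mathrm{mod}\ p)\}|-b/p,\qquad\omega(x)=1-\eta\sum_{p\le P}g_p(x).$$
Then $1/2\le\omega\le3/2$. Independently for each $v$, choose its ID from $[N]\setminus\{z_1,\dots,z_b\}$ with probability proportional to $\omega$.

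The function $g_p$ sums to zero over a period, and its sum over any set of distinct residues lies in $[-b,b]$. This has three consequences:

- The total weight of the available IDs is at least $N-2B$.
- If $p\nmid k$, the sum of $g_p$ over $\{x\in[N]:x\equiv z_j \pmod k\}$ lies in $[-b,b]$.
- If $p\mid k$, that sum is within $b$ of $Ng_p(z_j)/k$.

So the expected number of $k$-conflicts at $v$ is at most
$$\frac1{N-2B}\Big(\frac{bN}k+2b-\frac{\eta N}k\sum_{p\mid k,\ p\le P}\ \sum_{j=1}^bg_p(z_j)\Big).$$
Now $\sum_jg_p(z_j)=\sum_{r\in\mathbb Z_p}g_p(r)^2$. This is non-negative, and it is at least $1/2$ if $v$ is not $p$-balanced.

Every $k$ with $2\le k\le P$ has a prime factor $p\le P$. Sum over $I$, use Stage 3, and apply (T1) as before. We obtain an outcome in which, for all $k\le 2N$, the number of $k$-conflicts at $I$ is at most
$$\frac{b|I|}k+o(N)+\frac{N^{1.06}}{\sqrt k}-\mathbf 1_{k\le P}\,\frac{\eta|I|}{4k}.\tag{9}$$

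**The total.** Adding (6)–(9) gives
$$y_k(f)\le\frac mk-s_k(N)+4\varepsilon N+o(N)+O\Big(\frac{N^{1.1}}k+\frac{N^{1.06}}{\sqrt k}\Big)-\mathbf 1_{k\le P}\,\frac{\eta|I|}{4k}.$$
If $k>P$, the $O$-term is $O(N^{0.96})$. If $k\le P$, it is $O(N^{1.16}/k)$, and it is outweighed by the last term, since $\eta|I|=\Omega(N^{1.3})$. In both cases $y_k(f)\le m/k-s_k(N)+5\varepsilon N$ for large $N$. This proves Theorem 3.1. ∎

## 5 Conclusions

We have shown that, as far as worst-case bounds in terms of $m$ are concerned, knowing the moduli in advance is worth only $o(\sqrt m)$ edges. A single colouring supplies, through its residues, a $k$-partition of asymptotically extremal quality for every $k$.

Our threshold $m_0$ is very large, and we have not settled the question for small graphs. We expect that neither the size assumption nor the absence of weights is needed.

**Conjecture 5.1.** *Every graph with non-negative edge weights has an assignment with $w_k(f)\le w(E)/k$ for all $k$.*

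It would also be interesting to know whether the terms $\varepsilon N$ in Theorem 3.1 can be dropped when $m=\binom N2$.

## Appendix

**Proof of Theorem 3.2.** We adapt the upper barrier argument of Batson, Spielman & Srivastava [BSS12], letting the number of constraints grow as nodes are added.

Scale so that $w(E)=1$, and number the nodes by non-increasing weighted degree. Node $i$ then has weighted degree at most $2/i$. It will receive an unused ID in $[2i]$. At any time, let $M$ be the weight of the edges among the processed nodes, let $w_k$ be the weight of the $k$-conflicts among them, and put $r_k=12+6M-kw_k$. After step $i$ we require that
$$r_k>0\ \text{ for all }k,\qquad\sum_{k=1}^{2i}1/r_k\le i/6 .$$
At the end, this gives $kw_k<18$.

Before step $i$, the moduli $2i-1$ and $2i$ have no conflicts, so the displayed conditions already hold. Moduli above $2i$ acquire no conflicts in this step. All sums below are over $k\le2i$.

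Let $b\le2/i$ be the weight of the edges from node $i$ to earlier nodes. If $b=0$, take any unused ID. Otherwise, let $a_k(x)$ be $k$ times the weight of the $k$-conflicts created by choosing the ID $x$. There are $i+1$ unused IDs, and at most $(2i-1)/k$ of them are congruent to a given used ID. So the average of $a_k(x)$ is at most $2b$.

Put $r'_k=r_k+6b$ and $D=\sum(1/r_k-1/r'_k)$, so that $D\ge6b\sum(r'_k)^{-2}$. Define
$$\alpha(x)=\sum\frac{a_k(x)}{r'_k},\qquad\beta(x)=\frac1D\sum\frac{a_k(x)}{(r'_k)^2}.$$
The average of $\alpha$ is less than $2b\cdot i/6\le2/3$, and the average of $\beta$ is at most $1/3$. By enumeration we find an $x$ with $\alpha+\beta<1$.

The new value of $r_k$ is $r'_k-a_k\ge(1-\alpha)r'_k>0$. Moreover,
$$\sum\frac1{r'_k-a_k}\le\sum\frac1{r'_k}+\frac{\beta D}{1-\alpha}\le\sum\frac1{r_k}.$$
So both conditions are preserved. ∎

**Proof of Lemma 4.1.** Call a node *big* if its degree exceeds $q/2$, and *small* otherwise. There are at most $4q$ big nodes. Colour them optimally, and cut the colour classes into pieces of size at most $h=\lceil4/\varepsilon\rceil$. This needs at most $(1-\varepsilon)q+4q/h\le q$ colours. Then colour the small nodes one by one, each uniformly among the colours not used by its earlier neighbours. Each colour has conditional probability at most $2/q$.

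*Notation.* Sums over $v$ are over small nodes. Let $\gamma_v\in\mathbb Z^q$ count the earlier neighbours of $v$ by colour. Let $e_v$ be the unit vector of the colour of $v$, and let $p_v$ be its mean given the past. Put $\xi_v=e_v-p_v$ and $\beta_v=p_v-\mathbf 1/q$. Let $D_j$ be the total degree of the nodes that finally have colour $j$, so that $\sum_jD_j\le2q^2$.

If $\nu_v$ colours are forbidden at $v$, then $\beta_v(j)=-1/q$ for a forbidden $j$, and $0\le\beta_v(j)\le2\nu_v/q^2$ otherwise. Colour $j$ is forbidden at no more than $D_j$ nodes. Also $\nu_v\le q/2$ and $\sum_v\nu_v\le q^2$. Hence
$$\sum_v\beta_v(j)^2\le\frac{D_j+2q}{q^2},\qquad\sum_v\|\beta_v\|^2\le4.\tag{10}$$
Define
$$A'=\sum_v\gamma_v\xi_v^{\mathsf T},\qquad A''=\sum_v\gamma_v\beta_v^{\mathsf T},\qquad A=A'+A'' .$$
By the Cauchy–Schwarz inequality,
$$(A''_{ij})^2\le\sum_v\gamma_v(i)^2\,\sum_v\beta_v(j)^2.\tag{11}$$

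*The norm of $A$.* The number $\|\gamma_v\|^2$ counts ordered pairs of earlier neighbours of $v$ with equal colours. Two distinct nodes, not both big, have equal colours with probability at most $2/q$. So, if $v$ has $b_v\le q/2$ earlier neighbours,
$$\mathbb E\|\gamma_v\|^2\le(h+1)b_v+2b_v^2/q\le(h+2)b_v .$$
Thus $\Gamma=\sum_v\|\gamma_v\|^2$ has mean $O(q^2)$. Orthogonality of martingale differences gives $\mathbb E\|A'\|^2\le\mathbb E\Gamma$, while (10) and (11) give $\|A''\|^2\le4\Gamma$. Therefore $\|A\|=O(q)$ with probability at least $1/2$.

*The rows and columns of $A$.* Put $\lambda=\log^2q$. We claim that, with probability $1-\exp(-\Omega(\lambda))$,
$$\gamma_v(i)\le\lambda\quad\text{and}\quad D_j\le q^{1.92}\qquad\text{for all }v,i,j.\tag{12}$$
Indeed, big nodes contribute at most $h$ and $hq^{1.91}$, respectively. For the small nodes, apply (T1) with $(B,M)=(1,1)$ and $(q/2,4q)$, respectively. Only the at most $2q^2$ non-isolated nodes enter the union bound.

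Suppose that (12) holds. Then $\sum_v\gamma_v(i)^2\le\lambda D_i$ and $\Gamma\le\lambda q^2$. By (10) and (11), row $j$ and column $j$ of $A''$ have squared norm $O(\lambda(D_j+q))$.

Row $j$ and column $j$ of $A'$ are vector-valued martingales. Under (12), the sums of their squared increments are, respectively,
$$\sum_v\gamma_v(j)^2\|\xi_v\|^2\le2\lambda D_j,\qquad\sum_v\|\gamma_v\|^2\xi_v(j)^2\le\lambda(D_j+8).$$
The second bound uses $\|\gamma_v\|^2\le\lambda\deg v$, and the fact that $|\xi_v(j)|\le2/q$ unless $v$ has colour $j$. When (12) fails, both sums are still bounded by a polynomial in $q$.

By (T3), the sum of the fourth powers of the row and column norms of $A'$ has mean $O(\lambda^2q^{1.92}q^2)$. With probability $1-o(1)$, this sum is at most $q^{3.94}$ and (12) holds. All rows and columns of $A$ then have norm $O(q^{0.985})$.

*The set $S$.* The big nodes of $S$ contribute a vector of norm at most $h\sqrt q$. The small ones contribute a constant vector plus $\sum_{v\in S}(\xi_v+\beta_v)$. Here $\mathbb E\|\sum_{v\in S}\xi_v\|^2\le|S|$, and $\|\sum_{v\in S}\beta_v\|^2\le4|S|$ by (10). So the counting vector of $S$ is nearly constant with probability $1-o(1)$. Fix a colouring with all the properties obtained so far.

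*The decomposition.* Let $W_{ij}$ be the number of edges between colours $i\ne j$, and let $W^\circ_{ij}\le h^2$ count those with two big ends. Then
$$W=W^\circ+\sum_v(\gamma_ve_v^{\mathsf T}+e_v\gamma_v^{\mathsf T}).$$
So $W_{ij}=T_{ij}+g_i+g_j$ for $i\ne j$, where $g=\sum_v\gamma_v/q$, and $T$ is $W^\circ+A+A^{\mathsf T}$ with its diagonal set to zero.

Let $t_i$ be the row sums of $T$, and put
$$\alpha_i=\frac1{q-2}\Big(t_i-\frac{\sum_lt_l}{2(q-1)}\Big),\qquad R_{ij}=T_{ij}-\alpha_i-\alpha_j\ \ (i\ne j),\qquad R_{ii}=0.$$
Then $R$ is the orthogonal projection of $T$ onto the symmetric matrices with zero diagonal and zero row sums. So $\|R\|\le\|T\|=O(q)$. Since $|\alpha_i|=O(q^{0.485})$, the rows of $R$ have norm $O(q^{0.985})$. Thus $R$ is $C$-flat.

Finally, put $a=g+\alpha$. The row sums of $W$ give $D_i=(q-2)a_i+\sum_la_l$. So $a$ is within distance $\big(\sum_iD_i^2\big)^{1/2}/(q-2)=O(q^{0.96})$ of a constant vector. ∎

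**Proof of Lemma 4.2.** Expand $(2X_H)^4$ as a sum over four ordered pairs of distinct indices, and group the terms by the pattern of equalities among the eight indices. A pattern is a loopless multigraph $F$ with four edges. It contributes $p_F\operatorname{inj}(F)$ to the expectation. Here $p_F$ is the probability that a random injection $V(F)\to[q]$ maps every edge into $H$. The quantity $\operatorname{inj}(F)$ is the sum, over all injections, of the product of the four corresponding entries of $R$.

By inclusion–exclusion, $\operatorname{inj}(F)$ is a bounded integer combination of the unrestricted sums $\hom(F')$, where $F'$ is obtained from $F$ by identifying nodes. If $F'$ has a loop or a node of degree one, then $\hom(F')=0$. The remaining multigraphs give the sums
$$\sum_{a,b}R_{ab}^4,\qquad\|R\|^4,\qquad\sum_a\Big(\sum_bR_{ab}^2\Big)^2,\qquad\operatorname{tr}R^4,\qquad\sum_{a,b}R_{ab}^2\,(R^2)_{ab}.$$
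Each is at most $\|R\|^4$ in absolute value. So $|\operatorname{inj}(F)|=O(q^4)$.

Suppose that $F$ has two non-parallel edges, and expose their ends one at a time. This gives
$$p_F\le\frac1\kappa\cdot\frac{q-1}{\kappa(q-3)}\le\frac2{\kappa^2}.$$
Otherwise $F$ consists of four parallel edges. Then $p_F\le1/\kappa$, and
$$\operatorname{inj}(F)=\sum_{a,b}R_{ab}^4\le q^{1.98}\|R\|^2=O(q^{3.98}).$$
Summing over the boundedly many patterns proves the lemma. ∎
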